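# Steiner edge connected subgraphs with few terminals and bounded connectivity: a decomposition into minimum flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected graph with positive edge weights and at most $k$ terminals. Suppose that every cut inducing a given bipartition of the terminals must contain a prescribed number, at most $\lambda$, of selected edges. This model includes the Steiner 2-edge connected and Steiner $\lambda$-edge connected subgraph problems. We prove that every optimal solution is the union of at most $N$ minimum weight flows of the graph, each of value at most $N$, and at most $N$ further edges. Here $N$ depends only on $k$ and $\lambda$. As a consequence, for fixed $k$ and $\lambda$, the problem has a deterministic strongly polynomial algorithm on all graphs, and its polytope can be separated in polynomial time. We also show that the general model is NP-hard with four terminals when $\lambda$ is part of the input.

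**Keywords.** Steiner 2-edge connected subgraph, survivable network, minimum cost flow, polytope, separation.

**Mathematics Subject Classification.** 05C40, 05C85, 90C27.

## 1. Introduction

In many networks only a few nodes have to be protected against link failures. With two such nodes, a cheapest survivable network is a minimum cost flow. With three, the flow constraints no longer describe the solutions, and the known linear descriptions need restrictions on the graph. We show that, for a bounded number of protected nodes and bounded connectivity, an optimal network can still be assembled from boundedly many minimum cost flows and single edges, whatever the graph.

Let $G=(V,E)$ be an undirected graph, $w\in\mathbb R^E$ a weight vector, and $S\subseteq V$ a set of at most $k$ *terminals*. A *requirement* is a function $r:2^S\to\{0,\dots,\lambda\}$ with $r(\emptyset)=r(S)=0$. We study the program

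$$\min\ wx\quad\text{subject to}\quad x(\delta(W))\ge r(W\cap S)\ \ \forall W\subseteq V,\qquad x\in\{0,1\}^E, \tag{1.1}$$

where $\delta(W)$ is the set of edges with exactly one end in $W$. An edge set is *feasible* if its incidence vector satisfies these constraints. We denote by $P(G,r)$ the convex hull of these vectors.

If $r=2$ on all nonempty proper subsets of $S$, then (1.1) is the Steiner 2-edge connected subgraph problem (STECSP), and $P(G,r)$ is the polytope $\mathrm{STECSP}(G,S)$. Replacing 2 by $\lambda$ gives the Steiner $\lambda$-edge connected subgraph problem. Pairwise edge connectivity requirements $r_{uv}$ correspond to $r(A)=\max\{r_{uv}:u\in A,\ v\in S\setminus A\}$.

Baïou and Mahjoub [1] described $\mathrm{STECSP}(G,S)$ on series-parallel graphs, and Barahona and Mahjoub [3] did so on Halin graphs when $S=V$. Mahjoub and Pesneau [11] introduced the generalized Steiner $F$-partition inequalities, and obtained descriptions for wheels and for certain graphs composed along 3-edge cutsets. Their examples show that three terminals already require coefficients other than 0 and 1, and that with four terminals their inequalities do not suffice. They suggested extending the study to higher connectivity. Those examples are the starting point of this paper.

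For a fixed number of terminals, the Steiner tree problem was solved by Dreyfus and Wagner [5]. For the STECSP, Bansal, Cheriyan, Grout and Ibrahimpur [2], building on [4], gave a randomized polynomial algorithm for unit weights and a randomized approximation scheme for general weights. Feldmann, Mukherjee and van Leeuwen [6] proved that the problem with pairwise requirements is fixed-parameter tractable in the number of edges of the solution. That number is not bounded in terms of $k$ and $\lambda$.

The closest work is that of Zhao and Xiao [14], who recently gave a deterministic polynomial algorithm for finding a fixed number of disjoint paths of minimum total length. They also group partial solutions by flow balance and exploit short connections between optimal paths. Their bounds rest on the treewidth of graphs with vital linkages.

Our main result, Theorem 2.1, is structural. For positive weights, all but boundedly many edges of any optimal solution are covered by boundedly many flows of bounded value. Each flow is contained in the solution and has minimum weight in the *whole* graph, for the *original* weights. All bounds depend only on $k$ and $\lambda$. Polynomial solvability for fixed $k$ and $\lambda$ follows at once. That consequence can also be obtained by combining our Lemma 2.1 with [14], and we claim no better running time than this route gives. Our proof uses neither [14] nor graph minor theory, and needs only standard facts on flows [13].

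Section 2 states the main theorem and reduces it to systems of paths. Section 3 analyses these systems, and Section 4 completes the proof. Section 5 gives the algorithmic consequences and a hardness result, and Section 6 contains concluding remarks.

We end this section with some conventions. Graphs may have parallel edges but no loops. Paths are simple, and a subpath may consist of one node. We write $x^+=\max(x,0)$. To *truncate* a function to $[\alpha,\beta]$ is to replace its values below $\alpha$ by $\alpha$ and its values above $\beta$ by $\beta$.

## 2. Optimal solutions and linkages

Let $b\in\mathbb Z^V$. An edge set is a *$b$-flow* if it can be oriented so that indegree minus outdegree equals $b(v)$ at every node $v$. Its *value* is $\sum_v b(v)^+$. It is a *minimum flow* if it has minimum weight among all $b$-flows of $G$.

**Theorem 2.1.** *For all $k$ and $\lambda$ there is a computable integer $N=N(k,\lambda)$ with the following property. If $w>0$, then every optimal solution of (1.1) is the union of at most $N$ minimum flows, each of value at most $N$, and at most $N$ further edges.*

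Shortest paths cannot replace flows here, even for $k=\lambda=2$. Take a path between the two terminals and replace each edge by two parallel edges of weights 1 and 2. All edges are needed, but no edge of weight 2 lies on a shortest path.

The theorem will be proved in Section 4. We first reformulate the problem.

A *linkage* $\mathcal P=(P_1,\dots,P_m)$ is a family of pairwise edge-disjoint paths, each with at least one edge. For $W\subseteq V$, let $\operatorname{dem}(W)$ be the number of these paths with exactly one end in $W$. An edge set $F$ *covers* $\mathcal P$ if
$$|F\cap\delta(W)|\ge \operatorname{dem}(W)\qquad\forall W\subseteq V.$$
The linkage is *optimal* if $w(E(\mathcal P))\le w(F)$ for every $F$ that covers it. A covering set need not contain edge-disjoint paths with the prescribed ends. This freedom will be essential.

The next lemma replaces part of a graph by a smaller part with the same cut values, an idea familiar from mimicking networks [9].

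**Lemma 2.1.** *If $w>0$, every optimal solution $H$ of (1.1) is the edge set of an optimal linkage with at most $m_0=2^k\lambda(\lambda2^{k+\lambda}+1)$ paths.*

*Proof.* Say that a graph $K'$ is *immersed* in $K$ if $V(K')\subseteq V(K)$ and the edges of $K'$ can be represented by pairwise edge-disjoint paths of $K$ with the same ends. This relation is transitive, and passing from $K$ to $K'$ increases no cut.

Among the graphs on $V$ that are immersed in $(V,H)$ and satisfy the cut constraints of (1.1), choose $K$ with the fewest edges. Let $\mathcal P$ be the paths representing its edges. Every set covering $\mathcal P$ is feasible. Hence $E(\mathcal P)=H$ and $\mathcal P$ is optimal. It remains to bound $|E(K)|$.

By minimality, each edge of $K$ lies in a cut with $|\delta_K(W)|=r(W\cap S)$. Fix $A\subseteq S$ such that $\rho=r(A)\ge1$ and the family
$$\mathcal L=\{W: W\cap S=A,\ |\delta_K(W)|=\rho\}$$
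is nonempty. By submodularity, $\mathcal L$ is closed under union and intersection. Let $W_1\subset\dots\subset W_h$ be a maximal chain in $\mathcal L$.

Every edge of $\delta_K(U)$ with $U\in\mathcal L$ lies in some $\delta_K(W_i)$. Otherwise, since $W_1\subseteq U\subseteq W_h$, both its ends would lie in some $W_{i+1}\setminus W_i$, and $(U\cap W_{i+1})\cup W_i$ would lengthen the chain.

By Menger's theorem, $K$ has $\rho$ edge-disjoint paths from $A$ to $S\setminus A$. Path number $a$ crosses $\delta_K(W_i)$ in exactly one edge $e_{i,a}$. Form $K_i$ from $K[W_i]$ by joining, for each $a$, the inner end of $e_{i,a}$ to a new node $z_a$. Put $B=A\cup\{z_1,\dots,z_\rho\}$, and for $Y\subseteq B$ let
$$\mu_i(Y)=\min\bigl(\lambda,\ \min\{|\delta_{K_i}(U)|:U\cap B=Y\}\bigr).$$
For $i<j$, the $\rho$ paths show that $K_i$ is immersed in $K_j$, so $\mu_i\le\mu_j$. Hence there are at most $\lambda2^{k+\lambda}+1$ distinct functions $\mu_i$.

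Suppose that $\mu_i=\mu_j$ with $i<j$. Let $K'$ be the graph on $V$ consisting of $K[W_i]$, $K[V\setminus W_j]$ and, for each $a$, an edge from the inner end of $e_{i,a}$ to the outer end of $e_{j,a}$. It is immersed in $K$.

Consider a set $U$ with $|\delta_{K'}(U)|<\lambda$. Let $Y$ consist of $U\cap A$ and the nodes $z_a$ for which the outer end of $e_{j,a}$ is in $U$. Then $\mu_j(Y)=\mu_i(Y)<\lambda$. Combining $U\setminus W_j$ with a cut of $K_j$ attaining $\mu_j(Y)$ gives a set $U'$ with
$$U'\cap S=U\cap S,\qquad |\delta_K(U')|\le|\delta_{K'}(U)|.$$
So $K'$ satisfies the cut constraints. It has fewer edges than $K$ unless $\delta_K(W_i)=\delta_K(W_j)$.

Thus the cuts defined by $\mathcal L$ contain at most $\lambda(\lambda2^{k+\lambda}+1)$ edges altogether. Summing over $A$ proves the lemma. $\square$

## 3. The structure of optimal linkages

In this section $w\ge0$, $\mathcal P=(P_1,\dots,P_m)$ is an optimal linkage, and $H=E(\mathcal P)$. A *segment* is a subpath of some $P_i$. Let $\varphi:V\to\mathbb R$ be a *potential*.

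- An edge $uv$ is *flat* for $\varphi$ if $|\varphi(u)-\varphi(v)|\le w(uv)$.
- A segment is *steep* for $\varphi$ if it can be traversed so that $\varphi$ increases by at least $w(e)$ along each of its edges $e$.
- The potential has *order at most $q$* if all non-flat edges of $G$ lie in a union of at most $q$ steep segments.

Note that a non-flat edge of $H$ is itself a steep segment.

**Theorem 3.1.** *There is a computable nondecreasing function $f(m)=2^{O(m^2\log m)}$ with the following property. Each path of an optimal linkage with $m$ paths can be cut into at most $f(m)$ segments, each of which is a single edge or is steep for some potential of order at most $7^m$.*

The proof is given in Section 3.3. We orient $H$ as a single flow, as close to a minimum flow as possible. If some path needed too many segments, we would find many cheap connections between the paths, and these would yield a better orientation.

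### 3.1. Centerings

A *centering* is a vector $d=(d_1,\dots,d_m)$ with $d_i\in V(P_i)$. Splitting each $P_i$ at $d_i$ gives $2m$ *arms*, which we direct away from the nodes $d_i$.

The *residual digraph* $D_d$ has an arc $(v,u)$ of cost $-w(uv)$ for each arc $(u,v)$ of an arm. For each edge $uv\in E\setminus H$ it has both arcs $(u,v)$ and $(v,u)$, of cost $w(uv)$. All arcs have capacity one, and $c_a$ denotes the cost of arc $a$.

Let $-\gamma(d)$ be the minimum cost of a circulation in $D_d$. Then $\gamma(d)\ge0$, and the minimum is attained by an integral circulation. By linear programming duality, there is a potential $\pi$ such that
$$\sum_{a=(u,v)\in D_d}\bigl(\pi(v)-\pi(u)-c_a\bigr)^+=\gamma(d). \tag{3.1}$$
Consequently,
$$\sum_{(u,v)\in X}\bigl(\pi(v)-\pi(u)\bigr)\ge w(X)-\gamma(d)\quad\text{for every set $X$ of arcs of the arms,} \tag{3.2}$$
$$\sum_{uv\in X}|\pi(v)-\pi(u)|\le w(X)+\gamma(d)\quad\text{for every }X\subseteq E\setminus H. \tag{3.3}$$
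In particular, $\pi$ drops by at most $\gamma(d)$ from any node of an arm to any later node of that arm.

### 3.2. Structural properties

**Lemma 3.1.** *Let $M_i$ be a subpath of $P_i$, for $i=1,\dots,m$. Let $C_1,\dots,C_{2m^2}$ be connected subgraphs of $G$, each meeting every $M_i$, such that no edge belongs to more than $m$ of them. Let $Z$ be the set of edges of all the $M_i$ and $C_j$. Then $\gamma(d)\le w(Z)$ for some centering $d$.*

*Proof.* Choose $z_{ij}\in V(M_i)\cap V(C_j)$. Take $d_i\in V(M_i)$ so that each of the two subpaths from $d_i$ to an end of $M_i$ contains $z_{ij}$ for at least $m^2$ indices $j$.

Take an optimal integral circulation in $D_d$. We may assume that it does not use both arcs of an edge. Delete from the arms the arcs that it reverses, and add its other arcs. This gives an oriented edge set $F_0$ of weight $w(H)-\gamma(d)$, with the same indegree minus outdegree as the arms at every node. By optimality of $\mathcal P$, it suffices to show that $F=F_0\cup Z$ covers $\mathcal P$.

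Suppose that $|F\cap\delta(W)|<\operatorname{dem}(W)\le m$. At most $m(m-1)<m^2$ of the $C_j$ have an edge in $\delta(W)$. Call the others *intact*. If two intact subgraphs were on opposite sides of the cut, every $M_i$ would cross it, giving $m$ edges of $F\cap\delta(W)$. So, complementing $W$ if necessary, all intact subgraphs lie outside $W$.

Let $\sigma$ be the number of indices $i$ with $d_i\in W$. At least $\operatorname{dem}(W)$ arms end in $W$, and exactly $2\sigma$ start there. Hence at least $\operatorname{dem}(W)-2\sigma$ arcs of $F_0$ enter $W$.

If $d_i\in W$, each arm of $P_i$ reaches an intact subgraph while still in $M_i$. It therefore has an arc of $Z$ that leaves $W$. This gives $2\sigma$ edges of $F\cap\delta(W)$. None of them has been counted already, because $F_0$ uses edges of $H$ only in the direction of the arms. Thus $|F\cap\delta(W)|\ge\operatorname{dem}(W)$, a contradiction. $\square$

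In the next two lemmas, $d$ is a centering with $\gamma=\gamma(d)>0$, and $\pi$ satisfies (3.1).

**Lemma 3.2.** *Let $J$ be a subpath of an arm, directed from $u$ to $v$, and let*
$$U=\{x\in V:\pi(u)-3\gamma\le\pi(x)\le\pi(v)+3\gamma\}.$$
*If $D_d[U]$ has no negative cycle, then $J$ is steep for a potential of order at most $6m$.*

*Proof.* Give each arc $a=(x,y)$ the reduced cost $c_a+\pi(x)-\pi(y)$. For $x\in U$, let $\eta(x)$ be the least reduced cost of a path of $D_d[U]$ ending at $x$, the trivial path included. Put $\eta=0$ outside $U$. By (3.1), $-\gamma\le\eta\le0$. The potential $\pi'=\pi+\eta$ satisfies
$$\pi'(y)-\pi'(x)\le c_a\quad\text{for every arc $a=(x,y)$ of }D_d[U]. \tag{3.4}$$
Let $\alpha=\pi(u)-2\gamma$ and $\beta=\pi(v)+\gamma$. By (3.2), $\alpha<\beta$. Let $\varphi$ be $\pi'$ truncated to $[\alpha,\beta]$.

Every edge $xy\notin H$ is flat for $\varphi$. If both ends are in $U$, this follows from (3.4). If $\pi(x)<\alpha-\gamma$, then $\varphi(x)=\alpha$, and (3.3) gives $\pi'(y)<\alpha+w(xy)$. If $\pi(x)>\beta+2\gamma$, then $\varphi(x)=\beta$, and (3.3) gives $\pi'(y)>\beta-w(xy)$.

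Now consider an arm. Let $x$ be its first node with $\pi'(x)>\alpha$, and $y$ its last node with $\pi'(y)<\beta$. If either does not exist, $\varphi$ is constant on the arm. Otherwise $\varphi=\alpha$ before $x$ and $\varphi=\beta$ after $y$. If $y$ strictly precedes $x$, these nodes are consecutive, and at most one edge of the arm is non-flat.

In the remaining case, (3.2) shows that all nodes from $x$ to $y$ lie in $U$. By (3.4), $\pi'$ increases by at least the weight along each edge of this subpath, and so $\varphi=\pi'$ on it. Only this steep subpath and the two adjacent edges can contain non-flat edges of the arm.

Hence $\varphi$ has order at most $6m$. Finally, $\pi'(u)>\alpha$ and $\pi'(v)<\beta$, so $J$ lies in the steep subpath of its arm. $\square$

**Lemma 3.3.** *Let $\nu=(2m)!$. There are no negative cycles $Z_1,\dots,Z_\nu$ in $D_d$ such that $\pi(y)>\pi(x)+\gamma$ whenever $x\in V(Z_j)$ and $y\in V(Z_{j+1})$.*

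*Proof.* Suppose that such cycles exist. They are node-disjoint. By (3.2), on every arm the nodes of $Z_i$ precede those of $Z_j$ when $i<j$. So we can cut arm $a$ at nodes $x_{a,0},\dots,x_{a,\nu}$ into $\nu$ consecutive subpaths, the $j$th containing all nodes of $Z_j$ on that arm. Let $Q_j$ be the union of the $2m$ subpaths with index $j$.

Modify $Q_j$ along $Z_j$ to obtain an oriented edge set $Q'_j$ with $w(Q'_j)<w(Q_j)$. By flow decomposition, there is a permutation $\sigma_j$ of the arms such that $Q'_j$ contains edge-disjoint paths from $x_{a,j-1}$ to $x_{\sigma_j(a),j}$, one for each $a$. Moreover, $Q'_j$ shares no edge with $Q_i$ or $Q'_i$ for $i\ne j$.

Two of the $\nu+1$ permutations $\mathrm{id},\ \sigma_1,\ \sigma_2\sigma_1,\ \dots$ coincide. Hence $\sigma_j\cdots\sigma_i=\mathrm{id}$ for some $i\le j$. Replace $Q_i,\dots,Q_j$ by $Q'_i,\dots,Q'_j$. The resulting edge set contains edge-disjoint paths with the same ends as the arms, so it covers $\mathcal P$. It is lighter than $H$, a contradiction. $\square$

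### 3.3. Proof of Theorem 3.1

We use induction on $m$. If $m=1$, then $P_1$ is a shortest path. Let $s$ be one of its ends. For the potential $v\mapsto\min(\operatorname{dist}(s,v),w(P_1))$, all edges are flat and $P_1$ is steep. We take $f(1)=1$.

Let $m\ge2$. Choose a centering $d$ that minimizes $\gamma(d)$, and let $\pi$ satisfy (3.1). If $\gamma(d)=0$, all arms are steep for $\pi$ and all other edges are flat, so we are done. Otherwise we scale $w$ and $\pi$ so that $\gamma(d)=1$. Put
$$\theta=\frac1{4m^3},\qquad p=2m^2(330m^3)^m+345m^5,\qquad p'=m\,f(m-1)\,p,\qquad f(m)=16\nu p',$$
where $\nu=(2m)!$. This recursion has the stated growth.

Call a segment *good* if it is a single edge or is steep for a potential of order at most $7^m$. Call it *hard* if it cannot be cut into at most three good segments. Both terms always refer to $G$, $w$ and $\mathcal P$. A segment that contains a hard segment is hard.

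Suppose that some path, say $P_1$, cannot be cut into at most $f(m)$ good segments. Then one of its arms needs more than $8\nu p'$ of them. In a partition of this arm into as few good segments as possible, any four consecutive members form a hard segment. So the arm contains $2\nu p'$ consecutive hard segments. We shall construct a centering $d'$ with $\gamma(d')<1$.

**Claim 3.1.** *Some $p'$ consecutive hard segments form a subpath $J$, directed from $u$ to $v$, with $\pi(v)-\pi(u)\le7$.*

*Proof.* Group the hard segments into $2\nu$ consecutive blocks of $p'$ segments each. Suppose that $\pi$ rises by more than 7 across every block. The blocks are hard and $6m\le7^m$, so Lemma 3.2 gives a negative cycle in the set $U$ of each odd-numbered block. The even-numbered blocks separate the $\pi$-values of successive cycles by more than $7-3-3=1$. This contradicts Lemma 3.3. $\square$

Add a constant to $\pi$ so that $\pi(u)=0$. By (3.2), $-1\le\pi\le8$ on $J$.

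The *core* of an arm is its subpath between its first and last nodes with $|\pi|\le20$, if it has such nodes. By (3.2), a core has weight at most 41. Let $H_1$ be the set of edges of $H$ that lie in no core. Each edge of $H_1$ has an end with $|\pi|>20$, and $J$ lies in a core.

Let $w'=0$ on $H_1$ and $w'=w$ elsewhere. Then $w'(H)\le82m$. The linkage remains optimal for $w'$, since every covering set $F$ satisfies
$$w'(F)\ge w(F)-w(H_1)\ge w'(H).$$
For $l=2,\dots,m$, the linkage $\mathcal P-P_l$ is optimal for $w'$ in $G_l=G-E(P_l)$. Indeed, adding $P_l$ to a set that covers it in $G_l$ gives a set that covers $\mathcal P$.

Apply the induction hypothesis to $P_1$ in each of these $m-1$ instances. Altogether $P_1$ is cut at fewer than $mf(m-1)$ nodes. Hence $J$ contains $p$ consecutive hard segments $I_1,\dots,I_p$ whose union $J'$ has none of these nodes in its interior. As $J'$ is not a single edge, for each $l\ge2$ it is steep for a potential $\varphi_l$ of order at most $7^{m-1}$, with respect to $G_l$, $w'$ and $\mathcal P-P_l$. Changing signs if necessary, $\varphi_l$ increases along $J'$.

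We may assume that $\varphi_l$ takes its values in $[-82m,0]$. To see this, fix the steep segments that witness its order, together with $J'$ and their directions. Requiring these to be steep and all other edges of $G_l$ to be flat is a feasible system of difference constraints. Its only negative constants have the form $-w'(e)$ with $e\in H$. The standard shortest path solution of this system has values in $[-w'(H),0]$.

Let $a_{lj}\le b_{lj}$ be the values of $\varphi_l$ at the ends of $I_j$, and put
$$U_{lj}=\{x\in V:a_{lj}<\varphi_l(x)<b_{lj}\}.$$
For fixed $l$ these sets are disjoint, and $\sum_j(b_{lj}-a_{lj})\le82m$. Discard every index $j$ such that $b_{lj}-a_{lj}>\theta$ for some $l$. At most $82m^2/\theta=328m^5$ indices are discarded. Each remaining index satisfies $w(I_j)\le\theta$.

**Claim 3.2.** *For each remaining $j$ and each $l\ge2$, there is a path $R_{lj}$ in $G[U_{lj}]$ with $w(R_{lj})<\theta$ and no edge in $H_1$. It starts on $I_j$, and ends on $P_l$ or at an end of an edge of $H_1$.*

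*Proof.* Suppose not, and omit the indices on $I,U,a,b,\varphi$. For $x\in U$, let $\rho(x)$ be the $w'$-distance from $V(I)\cap U$ to $x$ in $G_l[U]$, possibly infinite. Let $B=\{x\in U:\rho(x)<\theta\}$. No node of $B$ lies on $P_l$ or on an edge of $H_1$. Otherwise a shortest path, stopped at the first such node, would satisfy the claim.

Define
$$\tau=\bigl(\min(\varphi-a,\ b-\varphi)\bigr)^+\ \text{ on }V,\qquad g=(\theta-\rho)^+\ \text{ on }U.$$
Let $\psi=\min(\tau,g)$ on $U$, and $\psi=0$ elsewhere. Note that $\tau$ is positive exactly on $U$, and that $\psi$ vanishes outside $B$. We show that $\psi$ has order at most $7^m$ with respect to $G$, $w$ and $\mathcal P$.

The edges of $P_l$ are flat for $\psi$, since $\psi$ vanishes at their ends.

Let $e$ be an edge of $G_l$ that is flat for $\varphi$ and $w'$. Then $\tau$ changes by at most $w'(e)$ along $e$. If both ends of $e$ are in $U$, so does $g$, and hence so does $\psi$. If an end is outside $U$, then $\tau=\psi=0$ there, and $0\le\psi\le\tau\le w'(e)$ at the other end. Since $w'\le w$, the edge is flat for $\psi$ and $w$.

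Now let $Q$ be one of the at most $7^{m-1}$ steep segments containing the other edges of $G_l$, directed so that $\varphi$ increases. Its nodes in $U$ form a subpath. This consists of a *lower part*, where $\varphi\le(a+b)/2$, followed by an *upper part*. Apart from at most three edges, every edge of $Q$ lies in one of these parts or has $\psi=0$ at both ends.

Along an edge $e$ of the lower part, $\tau$ increases by at least $w'(e)$ and $g$ changes by at most $w'(e)$. Thus $\tau-g$ is nondecreasing on this part. So $\psi=\tau$ on an initial subpath, and $\psi=g$ on the remaining nodes. The initial subpath lies in $B$, so $w=w'$ on its edges, and it is steep for $\psi$ and $w$. The edges between the remaining nodes are flat, and at most one edge joins the two portions. The upper part, traversed backwards, behaves in the same way.

The non-flat edges of $Q$ therefore lie in two steep segments and at most five further edges. Hence $\psi$ has order at most $7\cdot7^{m-1}$.

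On $V(I)\cap U$ we have $g=\theta\ge b-a$, so $\psi=\tau$ on all of $I$. Thus $\psi=\varphi-a$ on an initial subpath of $I$, and $\psi=b-\varphi$ on the remaining nodes. Since $w=w'$ on $I$, this cuts $I$ into at most two steep segments and one edge. But $I$ is hard, a contradiction. $\square$

**Claim 3.3.** *For each $l$, fewer than $17m$ of the paths $R_{lj}$ end at an end of an edge of $H_1$.*

*Proof.* Let $\bar\pi$ be $\pi$ truncated to $[-20,20]$, and call $|\bar\pi(x)-\bar\pi(y)|$ the *variation* of an edge $xy$. By (3.2), the decreases of $\bar\pi$ along an arm sum to at most 1. So an arm has total variation at most 42, and $H$ has total variation at most $84m$.

Consider a path as in the claim. Adding the edge of $H_1$ if necessary, we obtain a walk without repeated edges from a node with $|\pi|\le8$ to a node with $|\pi|>20$. Its total variation is at least 12. By (3.3), its edges outside $H$ contribute at most $\theta+1\le2$. Its edges in $H$ therefore contribute at least 10.

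For fixed $l$, the paths $R_{lj}$ are node-disjoint, so an edge belongs to at most two of these walks. Their number is at most $168m/10<17m$. $\square$

Discard the indices $j$ arising in Claim 3.3, fewer than $17m^2$ in all. At least $2m^2(330m^3)^m$ indices remain. For each of them and each $l\ge2$, the last node $z_{lj}$ of $R_{lj}$ lies on $P_l$ and meets no edge of $H_1$. It therefore lies on a core of $P_l$. Let $z_{1j}$ be the first node of $I_j$, which lies on a core of $P_1$.

Group the nodes of each core according to the integer part of $\ell/\theta$, where $\ell$ is the weight of the core up to that node. Each class spans a subpath of weight less than $\theta$. Each $P_i$ has at most $2(41/\theta+1)\le330m^3$ classes. By the pigeonhole principle, there are $2m^2$ remaining indices $j$ such that, for every $i$, their nodes $z_{ij}$ lie on a common subpath $M_i$ of $P_i$ with $w(M_i)<\theta$.

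For these indices put
$$C_j=I_j\cup R_{2j}\cup\dots\cup R_{mj}.$$
Each $C_j$ is connected, meets every $M_i$, and has weight at most $m\theta$. The segments $I_j$ are edge-disjoint, and so are the paths $R_{lj}$ for each fixed $l$. Hence no edge lies in more than $m$ of the $C_j$. Lemma 3.1 gives a centering $d'$ with
$$\gamma(d')\le 2m^3\theta+m\theta\le\tfrac34 .$$
This contradicts the choice of $d$, and proves Theorem 3.1. $\square$

## 4. Decomposition into flows

**Lemma 4.1.** *Let $w>0$, and let $I$ be a segment that is steep for a potential $\varphi$ of order at most $q$. Then there is a minimum flow $\Phi$ of value at most $q+1$ with $E(I)\subseteq\Phi\subseteq H$.*

*Proof.* Let $\Phi$ be the union of $I$ and at most $q$ steep segments containing all non-flat edges. Orient its edges in the direction in which $\varphi$ increases. Two steep segments that share an edge merge into one. Hence $\Phi$ is an edge-disjoint union of at most $q+1$ directed paths, and is a $b$-flow of value at most $q+1$ for some $b$.

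Put $\ell(uv)=|\varphi(u)-\varphi(v)|$. For every $b$-flow $F$,
$$\ell(\Phi)=\sum_v b(v)\varphi(v)\le\ell(F).$$
Since $w\le\ell$ on $\Phi$ and $\ell\le w$ outside $\Phi$,
$$w(\Phi\setminus F)\le\ell(\Phi\setminus F)\le\ell(F\setminus\Phi)\le w(F\setminus\Phi).$$
Thus $w(\Phi)\le w(F)$. $\square$

*Proof of Theorem 2.1.* By Lemma 2.1, an optimal solution $H$ is the edge set of an optimal linkage with at most $m_0$ paths. Theorem 3.1 cuts these paths into at most $m_0f(m_0)$ segments. By Lemma 4.1, each segment is a single edge or lies in a minimum flow $\Phi\subseteq H$ of value at most $7^{m_0}+1$. Take $N=\max(m_0f(m_0),\,7^{m_0}+1)$. $\square$

## 5. Algorithmic aspects

**Corollary 5.1.** *For fixed $k$ and $\lambda$, problem (1.1) with arbitrary rational weights has a deterministic strongly polynomial algorithm, and the separation problem for $P(G,r)$ can be solved in polynomial time. In particular, this holds for the STECSP and $\mathrm{STECSP}(G,S)$ on all graphs when $|S|$ is fixed.*

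*Proof.* Feasibility of an edge set can be tested by at most $2^k$ maximum flow computations. Assume that $E$ is feasible. Supersets of feasible sets are feasible, so we may replace the negative weights by zero and add the corresponding edges at the end.

Number the edges and add $\varepsilon2^i$ to the weight of edge $i$, for a sufficiently small $\varepsilon>0$. This can be done symbolically, by comparing pairs lexicographically. All weights are now positive, distinct edge sets have distinct weights, and the new optimum is optimal for the previous weights.

There are at most $(|V|+1)^{2N}$ integer vectors $b$ with sum zero and $\sum_v b(v)^+\le N$. For each of them the minimum $b$-flow, if it exists, is unique, and is found by at most $N$ shortest augmenting path computations. Enumerate all unions of at most $N$ of these flows and at most $N$ edges, and return the lightest feasible one. By Theorem 2.1 it is optimal.

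The statement on separation follows from the equivalence of optimization and separation [8]. $\square$

The bound on $k$ is needed, since the STECSP is NP-hard. For general requirements the bound on $\lambda$ is needed too. The following grid reduction is in the spirit of those in [6, 12].

**Theorem 5.1.** *For general requirements on four terminals, problem (1.1) is NP-hard when $\lambda$ is part of the input, and W[1]-hard with parameter $\lambda$.*

*Proof.* Let $\Gamma$ be a bipartite graph with both classes indexed by $1,\dots,n$, and let $1\le h\le n$. Deciding whether $\Gamma$ contains $K_{h,h}$ is NP-complete [7], and W[1]-hard with parameter $h$ [10].

Create a *cell* for each pair $(i,j)$. If $ij\notin E(\Gamma)$, the cell consists of an entry node and an exit node, joined by an edge of weight zero. Otherwise its entry and exit coincide. Join the exit of $(i,j)$ to the entries of $(i,j+1)$ and $(i+1,j)$, when these cells exist, by a *horizontal* and a *vertical* edge of weight one.

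Add terminals $s_1,t_1,s_2,t_2$. Join $s_1$ to the entries of the first column and $t_1$ to the exits of the last column. Join $s_2$ and $t_2$ to the first and last rows in the same way. Give all these edges weight $M=2n^2$. Let $r(A)$ be $h$ times the number of pairs $\{s_1,t_1\},\{s_2,t_2\}$ separated by $A$. Thus $\lambda=2h$.

A copy of $K_{h,h}$ gives $h$ rows and $h$ columns that form edge-disjoint paths. Their union is feasible and has weight $4hM+2h(n-1)$.

Conversely, let $F$ be feasible with at most this weight. Each terminal has degree exactly $h$ in $F$. With unit capacities, $F$ carries a flow $g$ of value $2h$ from $\{s_1,s_2\}$ to $\{t_1,t_2\}$, and a flow $g'$ of value $2h$ from $\{s_1,t_2\}$ to $\{t_1,s_2\}$. Both saturate all edges of $F$ at the terminals.

Then $(g+g')/2$ is an $s_1$–$t_1$ flow of value $h$ that vanishes on the edges at $s_2$ and $t_2$. So $F$ has at least $h$ edges between any two consecutive columns. Using $(g-g')/2$, the same holds for rows. The weight bound forces equality throughout.

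Hence $g$ and $g'$ both send one unit rightwards on each horizontal edge of $F$. On each vertical edge of $F$, $g$ sends one unit downwards and $g'$ one unit upwards. Conservation of $(g\pm g')/2$ at the cells shows that these edges form $h$ complete rows and $h$ complete columns.

Where such a row and column meet, $g$ brings two units to the entry of the cell and takes two from its exit. So the entry and exit coincide, and the chosen rows and columns give a $K_{h,h}$ in $\Gamma$. $\square$

## 6. Concluding remarks

For positive weights, a bounded number of terminals and bounded requirements, every optimal network consists of boundedly many minimum flows and boundedly many further edges. Lemma 3.1 is the only step that compares a linkage with edge sets that merely satisfy its cut conditions. It is what allows the argument to rest on flow duality alone.

Our bound on $N(k,\lambda)$ is very large, and the algorithm is not practical. Moreover, Corollary 5.1 gives a separation algorithm but no explicit linear description. We do not know whether $\mathrm{STECSP}(G,S)$ has an extended formulation of polynomial size for every fixed $|S|$.

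Finally, the requirement used in Theorem 5.1 does not arise from pairwise connectivities. That theorem therefore leaves open the complexity of the Steiner $\lambda$-edge connected subgraph problem for an arbitrary fixed number of terminals and unbounded $\lambda$, and its fixed-parameter tractability in $k+\lambda$.
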